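# Universal block codes: the exact price of an insurable tail

Claude

*Autonomous unpublished manuscript*

***Abstract*— Santhanam and Anantharam showed that a class of *i.i.d.* sources over the natural numbers can be insurable, have a known entropy, and still not be weakly compressible. We ask how many bits per symbol such a class needs when compression is understood as fixed rate block coding with vanishing probability of error.**

**Insurability amounts to a local bound $G(t)$ on the probability that a sample has more than $t$ binary digits. Integrable bounds give weak compressibility. For every other bound, we show that the *i.i.d.* sources of entropy $h>0$ obeying $G$ need exactly $h+\kappa$ bits per symbol, where**

$$\kappa=\limsup_{n\to\infty}\int_{\log n}^{n}G(t)\,dt$$

**if $tG(t)\to0$, and $\kappa=\infty$ otherwise. Every value in $[0,\infty]$ occurs. Thus Kieffer's condition is not necessary for universal block coding, and the pointwise price of universality can be finite and positive. For stationary ergodic sources the same constant governs the error: when $tG(t)\to0$, the least error probability at rate $h+r$ is $\min\{1,\kappa/r\}$.**

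**Keywords:** block codes, countable alphabets, entropy estimation, insurance, weak universal compression.

Three properties of a class $\mathcal P$ of *i.i.d.* sources over $\mathbb N=\{1,2,\ldots\}$ are compared in [1]. Each is required to hold for every $p\in\mathcal P$, using a scheme that does not know $p$.

1) (insurability) Given $\eta>0$, after an almost surely finite wait we can start announcing finite upper bounds on each next sample, with probability below $\eta$ that any is ever exceeded.
2) (desirable entropy estimation) Given $\epsilon,\eta>0$, after such a wait we can announce the entropy $H(p)$ to within $\epsilon$, with confidence $1-\eta$.
3) (weak compression) The expected codelength per symbol of one lossless code tends to $H(p)$.

Throughout, a *source* is a stationary ergodic process whose single letter marginal has finite entropy, $H(p)$ is its entropy rate, and $\log$ has base 2. By Kieffer's theorem [2], a class of sources is weakly compressible iff some distribution $q$ over $\mathbb N$ satisfies

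$$\mathbb E_p\log\frac1{q(X_1)}<\infty\quad\text{for all }p\text{ in the class.}\tag{1}$$

The first two properties do not imply the third. Let $T_k=\{2^k-1,\ldots,2^{k+1}-2\}$ for $k\ge1$, so that $|T_k|=2^k$. The class $\mathcal I$ of [1] consists of the distributions that put probability $6/(\pi^2k^2)$ on one element of each $T_k$. It is insurable and has constant entropy, but violates (1).

Once (1) fails, every code has infinite expected length for some member of the class. This says little about the number of bits a *typical* sample needs, and it makes all such classes look alike. We therefore ask: if we can insure a source and know its entropy, at what fixed rate can we encode it?

### A. Characterizations

*1) Block compression:* A block code is identified with the sequences it reproduces correctly.

**Definition 1.** A block code of rate $R$ is a sequence of sets $A_n\subset\mathbb N^n$ with $|A_n|\le2^{nR}$. For a class $\mathcal C$ of sources, $R^*(\mathcal C)$ is the infimum of the rates of codes with $p(A_n)\to1$ for all $p\in\mathcal C$. The least error at rate $R$ is

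$$e(\mathcal C,R)=\inf_{(A_n)}\ \sup_{p\in\mathcal C}\ \limsup_{n\to\infty}\,\bigl(1-p(A_n)\bigr),$$

where the infimum is over codes of rate $R$. □

*2) Tail bounds:* The *length* of $x\in T_k$ is $\ell(x)=k$.

**Definition 2.** A tail bound is a function $G(t)=\mathbb P(Z>t)$, $t\ge0$, where $Z$ takes values in $\mathbb N$. A source *obeys* $G$ if $p(\ell(X_1)>t)\le G(t)$ for all $t$. Put

$$\kappa_n=\int_{\log n}^nG(t)\,dt,\qquad \kappa(G)=\begin{cases}\limsup_n\kappa_n&\text{if }tG(t)\to0,\\ \infty&\text{otherwise.}\end{cases}$$

We write $\mathcal E(G,h)$ for the sources of entropy rate $h$ that obey $G$, and $\mathcal P(G,h)$ for the *i.i.d.* ones among them. □

In this language, [1, Theorem 1], proved in [3], says that an *i.i.d.* class is insurable iff each member has an $\ell_1$ neighborhood in the class that obeys some tail bound. So $\mathcal P(G,h)$ has the first two properties above, and it is the largest *i.i.d.* class consistent with a given tail bound and entropy.

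If $\int G<\infty$, then (1) holds with $q(x)=4^{-\ell(x)}$. For all other $G$ and all $h>0$, our main result (Theorem 8) is

$$R^*(\mathcal P(G,h))=h+\kappa(G).$$

The limits of the integral have a simple meaning. In $n$ samples, symbols longer than $n$ do not occur, and the distinct symbols shorter than $\log n$ take $o(n)$ bits to list. Those in between may all be new, and then must be spelled out.

**Example 1.** Let $\varphi=1$ on $[0,1]$ and $\varphi(t)=\varphi(\ln t)/t$ for $t>1$. Thus

$$\varphi(t)=\frac1{t\,\ln t\,\ln\ln t\cdots},$$

with all the factors that exceed 1, much as in Rissanen's prior on the integers [4]. The function $\varphi$ is nonincreasing and $t\varphi(t)\to0$. By substitution, $\Psi(t)=\int_0^t\varphi$ satisfies $\Psi(t)=1+\Psi(\ln t)$ for $t\ge1$. Hence $\Psi(t)\to\infty$, while $\int_{\ln n}^n\varphi=1$.

A tail bound that equals $c\varphi$ at large integers therefore has $\kappa=c$, for any $c>0$. One that equals $\varphi/\Psi$ has $\kappa=0$ and $\int G=\infty$. Stopping the product after any fixed number of factors gives $\kappa=\infty$. □

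### B. Connections

Universal block codes for finite alphabets go back to Ziv [5]. Kieffer [2] obtained them for countable alphabets from his variable length codes, hence under (1). No weakly universal code exists for all finite entropy distributions [2], [6].

The data-derived compression of [7] and the tail redundancy criterion of [8] concern expected codelength, and yield codes only for classes that satisfy (1). Under that criterion the pointwise price of universality is either zero or infinite. At the other extreme, Silva and Piantanida [9] showed that all finite entropy *i.i.d.* sources can be coded universally if a vanishing *fraction of symbols* may be wrong. We require the whole block to be right, and to our knowledge the optimal rate beyond (1) has not been determined before.

Several tools are borrowed. The separation of a sequence into a dictionary and a pattern is from [10], and the fact that patterns retain the entropy rate of a discrete source is from [11], [12]. Lemma 2 builds on the freedom to move mass within $T_k$ that underlies $\mathcal I$. Lemma 5 uses a censoring code in the manner of [13], analyzed by Feller's truncation argument [14].

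Section I shows that the price of universality is the cost of the dictionary. Section II computes it under a tail bound, with and without memory. Section III places block compression among the three properties of [1].

## I. Dictionaries

### A. Preliminaries

We write *whp* for "with probability tending to 1 as $n\to\infty$".

*a) Finite alphabets:* We use two standard facts [15] about a stationary ergodic process $Y$ over a finite alphabet, with entropy rate $H_Y$. The *strong converse* says that $\mathbb P(Y^n\in B_n)\to0$ whenever $\limsup\frac1n\log|B_n|<H_Y$. Second, there are prefix codes, depending only on the alphabet, that for every $\epsilon>0$ use at most $n(H_Y+\epsilon)$ bits whp.

*b) Integers:* To *spell* $x$, send $\ell(x)$ in the Elias gamma code [16], followed by the position of $x$ in $T_{\ell(x)}$. This prefix code uses at most $\ell(x)+2\log\ell(x)+1\le3\ell(x)$ bits.

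*c) Dictionaries:* The dictionary of $X^n$ is the set $S_n=\{X_1,\ldots,X_n\}$. Let

$$m_n=|S_n|,\qquad D_n=\sum_{x\in S_n}\ell(x).$$

At most $\sqrt n$ symbols have probability above $1/\sqrt n$. So every source satisfies

$$\mathbb E\,m_n\le\sqrt n+\frac{2n}{\log n}\sum_{x:\,p(x)\le1/\sqrt n}p(x)\log\frac1{p(x)}=o\Bigl(\frac n{\log n}\Bigr).\tag{2}$$

*d) Relabelings:* Let $\Gamma$ be the group of permutations of $\mathbb N$ that preserve every $T_k$. For $\sigma\in\Gamma$, let $\sigma p$ be the law of $\sigma(X_1),\sigma(X_2),\ldots$ under $p$. A class is *symmetric* if it is closed under all these maps. The classes $\mathcal I$, $\mathcal P(G,h)$ and $\mathcal E(G,h)$ are symmetric.

### B. Characterization

The first two lemmas show that a sample from a symmetric class costs about $nH(p)+D_n$ bits.

**Lemma 1.** There are prefix codes for $X^n$ given $S_n$ that, for every source $p$ and every $\epsilon>0$, use at most $n(H(p)+\epsilon)$ bits whp. There are also prefix codes for $X^n$ whose lengths satisfy, for every $p$ and $\epsilon$,

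$$L_n\le n(H(p)+\epsilon)+(1+\epsilon)D_n\quad\text{whp}.$$

**Proof** Given $S_n$, send an ordering of it in $\lceil\log m_n!\rceil$ bits, and spell an integer $K$. Let $u_i$ be the position of $X_i$ in the ordering. Send the sequence $\min\{u_i,K+1\}$ with a finite alphabet universal code, then spell each $u_i$ that exceeds $K$. The encoder picks the ordering and the $K$ that give the shortest description, so it suffices to analyze one choice.

Rank the support of $p$ by nonincreasing probability, and order $S_n$ accordingly. The rank $\rho(x)$ is at most $1/p(x)$, so $\ell(\rho(X_1))$ is integrable. Also $u_i\le\rho(X_i)$. By the ergodic theorem, for a large fixed $K$ the spelled positions take at most

$$3\sum_{i\le n}\ell(\rho(X_i))\,\mathbf 1\{\rho(X_i)>K\}\le\epsilon n/3$$

bits whp. All symbols of rank at most $K$ occur whp, and then $\min\{u_i,K+1\}=\min\{\rho(X_i),K+1\}$ for all $i$. The latter process is ergodic with entropy rate at most $H(p)$, so it takes at most $n(H(p)+\epsilon/3)$ bits whp. By (2), the ordering and $K$ take at most $\epsilon n/3$ bits whp.

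For the second claim, begin by spelling $m_n$ and the elements of $S_n$. This takes at most $(1+\epsilon)D_n+C_\epsilon m_n$ bits for a constant $C_\epsilon$, and (2) applies again. □

**Lemma 2.** Let $p$ be a source, let $\epsilon>0$, and let $A_n\subset\mathbb N^n$ satisfy $|A_n|\le2^{b_n}$. Then

$$\sup_{\sigma\in\Gamma}\limsup_n\bigl(1-\sigma p(A_n)\bigr)\ \ge\ \limsup_n\,p\bigl(D_n>b_n-n(H(p)-\epsilon)\bigr).$$

**Proof** Write $H=H(p)$. Choose $\sigma$ by permuting each $T_k$ uniformly and independently, and let $\bar p=\mathbb E\,\sigma p$. If $O(x^n)$ is the orbit of $x^n$ under $\Gamma$, then

$$\bar p(x^n)=\frac{p(O(x^n))}{|O(x^n)|}.$$

We bound the denominator first. A list of $j$ distinct elements of $T_k$ has $j!\binom{2^k}{j}\ge(2^k/e)^j$ possible images. Hence $|O(X^n)|\ge2^{D_n}e^{-m_n}$, which by (2) is at least $2^{D_n-\epsilon n/4}$ whp.

For the numerator, let $Y_i=X_i$ if $\ell(X_i)\le K$, and $Y_i=*$ otherwise. For large $K$,

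$$H_Y\ge H-H(X_1|Y_1)>H-\epsilon/4.$$

At most $2^{n(H-\epsilon/2)}$ orbits have probability above $2^{-n(H-\epsilon/2)}$. Each orbit yields at most $\prod_{k\le K}(2^k)!$ values of $Y^n$, a number independent of $n$. By the strong converse for $Y$, we have $p(O(X^n))\le2^{-n(H-\epsilon/2)}$ whp.

Thus $\bar p(X^n)\le2^{-n(H-3\epsilon/4)-D_n}$ whp under $p$. The set

$$B_n=\{x^n:\bar p(x^n)\le2^{-b_n-\epsilon n/4}\}$$

is a union of orbits, so

$$\bar p(B_n)=p(B_n)\ge p\bigl(D_n>b_n-n(H-\epsilon)\bigr)-o(1).$$

Since $\bar p(A_n\cap B_n)\le2^{-\epsilon n/4}$, the same lower bound holds for $1-\bar p(A_n)$. Finally, the reverse Fatou lemma gives $\mathbb E\limsup(1-\sigma p(A_n))\ge\limsup(1-\bar p(A_n))$. □

For *i.i.d.* sources, the dictionary accounts for the whole price even without symmetry. Let $\Delta(\mathcal P)$ be the infimum of the $r$ for which there are families $\mathcal F_n$ of at most $2^{nr}$ finite sets with $p(S_n\in\mathcal F_n)\to1$ for all $p\in\mathcal P$.

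**Theorem 3.** If $\mathcal P$ is a nonempty class of *i.i.d.* sources of entropy $h$, then $R^*(\mathcal P)=h+\Delta(\mathcal P)$.

**Proof** The upper bound follows by sending the index of $S_n$ in $\mathcal F_n$ and using Lemma 1.

Conversely, let $(A_n)$ have rate $R$ and vanishing error. Let $\mathcal F_n$ consist of the dictionaries shared by at least $2^{n(h-\epsilon)}$ sequences of $A_n$, so that $|\mathcal F_n|\le2^{n(R-h+\epsilon)}$. Given $p\in\mathcal P$, choose a finite $F$ with $p(F)H(p(\cdot|F))>h-\epsilon/2$.

Erase from $X^n$ the symbols in $F$, and condition on the result. The erased symbols are *i.i.d.* with law $p(\cdot|F)$, and their proportion tends to $p(F)$. At most $2^{|F|}$ dictionaries remain possible. So at most $2^{|F|}2^{n(h-\epsilon)}$ completions lie in $A_n$ and have a dictionary outside $\mathcal F_n$. The strong converse gives $p(X^n\in A_n,\,S_n\notin\mathcal F_n)\to0$, whence $\Delta(\mathcal P)\le R-h+\epsilon$. □

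With symmetry the answer is explicit in the single letter marginal. For *i.i.d.* $p$, let

$$d_n(p)=\frac1n\sum_{x:\,\ell(x)\le n}\ell(x)\bigl(1-(1-p(x))^n\bigr).$$

Put $d(p)=\limsup_n d_n(p)$ if $t\,p(\ell(X_1)>t)\to0$, and $d(p)=\infty$ otherwise.

**Theorem 4.** If $\mathcal P$ is a nonempty symmetric class of *i.i.d.* sources, then

$$R^*(\mathcal P)=\sup_{p\in\mathcal P}\bigl(H(p)+d(p)\bigr),$$

and $e(\mathcal P,R)>0$ for all $R<R^*(\mathcal P)$.

**Proof** Suppose $t\,p(\ell(X_1)>t)\to0$. Then whp no symbol of $X^n$ is longer than $n$. The events $\{x\in S_n\}$ are pairwise negatively correlated, since $1-p(x)-p(y)\le(1-p(x))(1-p(y))$. So the part of $D_n$ due to lengths at most $n$ has mean $nd_n(p)$ and variance at most

$$n\sum_{\ell(x)\le n}\ell(x)^2p(x)\le2n\int_0^nt\,p(\ell(X_1)>t)\,dt=o(n^2).$$

Hence $D_n/n-d_n(p)\to0$ in probability. If $R<H(p)+d(p)$, Lemma 2 gives $e(\mathcal P,R)=1$.

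Suppose instead that $t_j\,p(\ell(X_1)>t_j)\ge b>0$ for some $t_j\to\infty$. Given $R\ge0$, put $M=R+1$ and $n_j=\lfloor t_j/M\rfloor$. Then

$$p(D_{n_j}>Mn_j)\ge1-(1-b/t_j)^{n_j}\to1-e^{-b/M},$$

and Lemma 2 gives $e(\mathcal P,R)\ge1-e^{-b/M}$.

Finally, if $R$ exceeds the supremum, every $p\in\mathcal P$ falls in the first case. By Lemma 1, the code $A_n=\{L_n\le nR\}$ has vanishing error. □

**Example 2.** For $p\in\mathcal I$, put $\beta=6/\pi^2$. Lengths up to $\sqrt n$ contribute at most $n$ to $D_n$, and whp no length above $n\ln n$ occurs. A length $k$ in between occurs with probability $\beta n/k^2+O(n^2/k^4)$. These lengths contribute a sum with mean $(\beta/2+o(1))\,n\ln n$ and variance $O(n^2\ln n)$. By Lemmas 1 and 2, the codes for $\mathcal I$ with $a\,n\ln n$ bits can have vanishing error if $a>3/\pi^2$, and cannot if $a<3/\pi^2$. □

## II. Tail Bounds

### A. Preliminaries

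*a) Truncated moments:* Integration by parts gives

$$\mathbb E[Z;\,u<Z\le v]=uG(u)-vG(v)+\int_u^vG,$$

and $\mathbb E[Z^2;Z\le n]\le2\int_0^ntG(t)\,dt$. So if $tG(t)\to0$, then for each fixed $a>0$,

$$\mathbb E[Z;\,a\log n<Z\le n]=\kappa_n+o(1),\qquad\mathbb E[Z^2;\,Z\le n]=o(n).\tag{3}$$

*b) A uniform code:* For *i.i.d.* sources we can make the convergence independent of $p$.

**Lemma 5.** There are prefix codes for $X^n$, with lengths $L_n'$, such that whenever $\kappa(G)<\infty$ and $\epsilon>0$,

$$p\bigl(L'_n>n(H(p)+\kappa(G)+\epsilon)\bigr)\to0$$

uniformly over the *i.i.d.* sources that obey $G$.

**Proof** Let $Y_i=X_i$ if $\ell(X_i)\le\frac12\log n$, and $Y_i=*$ otherwise. Send the type of $Y^n$ and the index of $Y^n$ in its type class. Then spell the starred symbols.

Since $Y_i$ takes at most $2\sqrt n$ values, the type costs $O(\sqrt n\log n)$ bits. Sequences of one type are equally likely, so the index costs at most $1+\sum_i\log(1/p_Y(Y_i))$ bits, where $p_Y$ is the law of $Y_1$. Each term has mean at most $H(p)$. For $n\ge8$, its second moment is at most $(1+2/\sqrt n)\log^2n$, as one sees by separating the values of probability below $1/n$. By Chebyshev's inequality the index costs at most $n(H(p)+\epsilon/3)$ bits whp, uniformly in $p$.

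The cost of the starred symbols is stochastically at most

$$(1+o(1))\sum_{i\le n}Z_i\,\mathbf 1\{Z_i>\tfrac12\log n\},$$

where the $Z_i$ are independent copies of $Z$. With probability at least $1-nG(n)$, no $Z_i$ exceeds $n$. By (3) and Chebyshev's inequality, this cost is at most $n(\kappa(G)+\epsilon/3)$ whp. □

*c) Adjusting the entropy:* We will design the tail of a source first and fix its entropy afterwards. Let $h_2$ denote the binary entropy function.

**Lemma 6.** Let $\int G=\infty$ and $h>0$. There is $g\in(0,1]$ with the following property. Suppose a source $W$ satisfies

$$H(W_1)<h/2,\qquad g\,\mathbb P(\ell(W_1)>t)\le G(t)\ \text{ for all }t.\tag{4}$$

Then there is a source $X$ in $\mathcal E(G,h)$ with $X_i=W_i$ whenever $I_i=1$, where the $I_i$ are *i.i.d.* Bernoulli($g$) and independent of $W$. If $W$ is *i.i.d.*, so is $X$.

**Proof** Since $\mathbb EZ=\infty$, we can choose $K$ with $\mathbb E[Z;Z\le K]>h$ and $h_2(G(K))<h/2$. Put $g=G(K)>0$. Take *i.i.d.* copies $Z_i$ of $Z$, independent of $W$, and let $I_i=\mathbf 1\{Z_i>K\}$.

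For $s\in[0,1]$, set $X_i^{(s)}=W_i$ if $I_i=1$. Otherwise, using fresh randomness, let $X_i^{(s)}$ be uniform on $T_{Z_i}$ with probability $s$, and equal to 1 with probability $1-s$. This process is ergodic, being a coordinatewise function of $W$ and an independent *i.i.d.* sequence. It obeys $G$: for $t\ge K$ this follows from (4), and for $t<K$ the event $\ell(X_i^{(s)})>t$ implies $Z_i>t$.

At $s=0$ the entropy rate is at most $H(W_1)+h_2(g)<h$. At $s=1$, conditioning on $W$ and the $Z_i$ shows that it is at least $\mathbb E[Z;Z\le K]>h$.

If $|s-s'|=\delta\le\frac12$, the two processes can be coupled so that each coordinate differs with probability at most $\delta$, and only when both values have length at most $K$. Their entropy rates therefore differ by at most $h_2(\delta)+\delta(K+1)$. By continuity, some $s$ gives entropy rate $h$. □

To check (4), we note that if $W_1$ lies in disjoint finite sets $V_j\not\ni1$ with probabilities $w_j$, and equals 1 otherwise, then

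$$H(W_1)\le\sum_j\bigl(h_2(w_j)+w_j\log|V_j|\bigr).\tag{5}$$

*d) Expensive dictionaries:* Spreading a rare event over a polynomial number of symbols adds little entropy, yet prevents repeats among $n$ samples. Memory further allows the rare events to arrive in bursts.

**Lemma 7.** Let $\int G=\infty$, $tG(t)\to0$, $h>0$ and $0<\theta\le1$. There is $p\in\mathcal E(G,h)$, which is *i.i.d.* if $\theta=1$, such that

$$\limsup_n p(D_n>nr)\ge\theta\quad\text{for all }r<\kappa(G)/\theta.$$

**Proof** Take $g$ from Lemma 6. Choose integers $2\le n_1<n_2<\cdots$ with $\kappa_{n_j}\to\kappa(G)$, and put $v_j=G(2\log n_j)/(g\theta)$. Since $v_j\log n_j\to0$, we may thin the sequence so that the intervals $(2\log n_j,\,n_j]$ are disjoint and

$$\sum_jv_j<\frac12,\qquad\sum_j\bigl(h_2(v_j)+3v_j\log n_j\bigr)<\frac h2.$$

Let $V_j$ consist of the $n_j^2$ smallest elements of each $T_k$ with $2\log n_j<k\le n_j$. Then $|V_j|\le n_j^3$.

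For each $j$, take an independent stationary binary Markov chain $(B^j_i)_i$. At every step it is redrawn as Bernoulli($\theta$) with probability $n_j^{-2}$, and otherwise keeps its value. Given all the chains, let the $W_i$ be independent. For $x\in V_j$, let $W_i=x$ with probability

$$\frac{B_i^j\;\mathbb P(Z=\ell(x))}{g\,\theta\,n_j^2},$$

and let $W_i=1$ otherwise. The displayed probabilities sum to at most $\sum_jv_j$.

Each chain is mixing, and so is their independent product. Hence $W$ is ergodic. If $\theta=1$, the chains are constant and $W$ is *i.i.d.* For every $k$ in one of the intervals, $g\,\mathbb P(\ell(W_1)=k)=\mathbb P(Z=k)$. Together with (5), this gives (4). Let $p$ be the source supplied by Lemma 6.

Put $n=n_j$, and condition on $B_1^j=\cdots=B_n^j=1$, an event of probability at least $\theta(1-1/n)$. Call $i\le n$ *marked* if $I_i=1$ and $W_i\in V_j$. Independently for each $i$, the position is marked and carries a given $x\in V_j$ with probability $\mathbb P(Z=\ell(x))/(\theta n^2)$.

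The expected number of pairs of marked positions with equal symbols is at most $(G(2\log n)/\theta)^2$, which tends to 0. In the absence of such pairs, $D_n$ is at least the total length of the marked symbols. By (3), that total has mean $n(\kappa_n+o(1))/\theta$ and variance $o(n^2)$. So the conditional probability that $D_n>nr$ tends to 1 as $j\to\infty$. □

### B. Characterization

**Theorem 8.** Let $\int G=\infty$ and $0<h<\infty$, and write $\mathcal P=\mathcal P(G,h)$. Then

$$R^*(\mathcal P)=h+\kappa(G).$$

Above this rate the error can be made to vanish uniformly over $\mathcal P$. Below it $e(\mathcal P,R)>0$, and if $tG(t)\to0$ then $e(\mathcal P,R)=1$.

**Proof** For $R>h+\kappa(G)$, take $A_n=\{L'_n\le nR\}$ and apply Lemma 5.

Suppose $tG(t)\to0$ and $R<h+\kappa(G)$. Choose $\epsilon>0$ with $R-h+\epsilon<\kappa(G)$, and take $p$ from Lemma 7 with $\theta=1$. Every $\sigma p$ lies in $\mathcal P$, so Lemma 2 gives $e(\mathcal P,R)=1$.

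Suppose $tG(t)\not\to0$. There are $b>0$ and integers $k_j$ with $k_{j+1}\ge2k_j$ and $\mathbb P(Z\ge k_j)\ge b/k_j$, where $k_1$ may be taken as large as we like. Let $W$ be *i.i.d.*, equal to $\min T_{k_j}$ with probability $b/(2k_j)$ for each $j$, and to 1 otherwise. Then $\mathbb P(\ell(W_1)\ge k_j)\le b/k_j$, so $W$ obeys $G$. By (5), $H(W_1)<h/2$ once $k_1$ is large.

Lemma 6 gives $p\in\mathcal P$ with $p(\ell(X_1)\ge k_j)\ge gb/(2k_j)$. Thus $d(p)=\infty$, and Theorem 4 completes the proof. □

With memory, the overhead $\kappa(G)$ no longer suffices, and extra rate reduces the error only slowly.

**Theorem 9.** Let $\int G=\infty$, $tG(t)\to0$ and $0<h<\infty$. For every $r>0$,

$$e\bigl(\mathcal E(G,h),\,h+r\bigr)=\min\Bigl\{1,\frac{\kappa(G)}r\Bigr\}.$$

In particular, $R^*(\mathcal E(G,h))$ equals $h$ if $\kappa(G)=0$, and is infinite otherwise.

**Proof** For the lower bound, let $0<\theta<\min\{1,\kappa(G)/r\}$, and choose $\epsilon>0$ with $r+\epsilon<\kappa(G)/\theta$. Lemmas 7 and 2 show that the least error is at least $\theta$.

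For the upper bound, let $p$ be any source obeying $G$, and put $f(k)=\min\{k,n\}\mathbf 1\{k>\log n\}$. With probability at least $1-nG(n)$,

$$D_n\le m_n\log n+\sum_{i\le n}f(\ell(X_i)).$$

Since $f$ is nondecreasing, $\mathbb Ef(\ell(X_i))\le\mathbb Ef(Z)=\kappa_n+o(1)$. By (2), the right side has mean at most $n(\kappa_n+o(1))$. Markov's inequality gives $\limsup_n p(D_n>nr')\le\kappa(G)/r'$ for all $r'>0$.

Apply Lemma 1 with $r'=(r-\epsilon)/(1+\epsilon)$, and let $\epsilon\to0$. We obtain

$$\limsup_n p\bigl(L_n>n(H(p)+r)\bigr)\le\kappa(G)/r.\tag{6}$$

So the code $A_n=\{L_n\le n(h+r)\}$ attains the bound. □

The code in (6) does not depend on $G$, and the proof of (6) used only $tG(t)\to0$. This yields a replacement for Kieffer's condition.

**Corollary 10.** Let $\mathcal C$ be a class of sources. Suppose a distribution $q$ over $\mathbb N$ satisfies

$$\lim_{n\to\infty}\int_{\log n}^np\Bigl(\log\frac1{q(X_1)}>t\Bigr)\,dt=0\quad\text{for all }p\in\mathcal C.$$

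Then for each $R$, one block code of rate $R$ has vanishing error for all $p\in\mathcal C$ with $H(p)<R$.

**Proof** Each $p\in\mathcal C$ is carried by the support of $q$. Relabel this support as $1,2,\ldots$ in order of nonincreasing $q$, so that $\ell(x)\le1+\log(1/q(x))$. The tail bound $G(t)=p(\ell(X_1)>t)$ then has $\kappa_n\to0$. Since $nG(n)\le2\kappa_n$ for $n\ge4$, we get $\kappa(G)=0$, and (6) applies. □

## III. Connections

We now ask, in the spirit of [1], that the encoder learn from the data which rate to use and which block lengths are long enough. All classes in this section are *i.i.d.*

**Definition 3.** A class $\mathcal P$ is *desirably block compressible with overhead* $c\in[0,\infty)$ if for all $\epsilon,\eta\in(0,1)$ there is a scheme as follows. It stops at a time $\tau$ and announces a rate $R$ and a block code $(A_n)$ of that rate. For every $p\in\mathcal P$, $\tau$ is almost surely finite, and with probability at least $1-\eta$,

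$$R\le H(p)+c+\epsilon\quad\text{and}\quad p(A_n)\ge1-\eta\ \text{ for all }n\ge\tau.\tag{7}$$

□

### A. Block Compressible, hence Insurable with Desirable Entropy Estimation

**Theorem 11.** A class that is desirably block compressible with overhead 0 is insurable and admits desirable entropy estimation.

**Proof** Let $\eta<1/2$, and suppose (7) holds. Shannon's converse gives $R\ge H(p)$, so $R$ estimates the entropy to within $\epsilon$.

Let $M_n$ be the largest symbol appearing in $A_n$, or 1 if $A_n$ is empty. For $n\ge\tau$ we have $p(X_1\le M_n)^n\ge1/2$, so $p(X_1>M_n)\le1/n$. Bound the $i$th sample after time $\tau$ by $M_{n_i}$, where $n_i=\max\{\tau,\lceil2^i/\eta\rceil\}$. Including the chance that (7) fails, some bound is exceeded with probability at most $2\eta$. □

### B. Insurable with Desirable Entropy Estimation, hence Block Compressible at Price κ

**Theorem 12.** Suppose $\mathcal P$ admits desirable entropy estimation, and each member has a neighborhood in $\mathcal P$ obeying some tail bound $G$ with $\kappa(G)\le c<\infty$. Then $\mathcal P$ is desirably block compressible with overhead $c$. If $\int G=\infty$ and $h>0$, no overhead below $\kappa(G)$ is possible for $\mathcal P(G,h)$.

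**Proof** Let $N(p)$ be the least $N$ such that

$$p\bigl(L'_n>n(H(p)+c+\epsilon/3)\bigr)\le\eta\quad\text{for all }n\ge N.$$

By Lemma 5, $N(\cdot)$ is bounded on a neighborhood of each member of $\mathcal P$.

Let $C_n$ consist of the members of $\mathcal P$ whose cumulative distribution function is uniformly within

$$\sqrt{\frac{\ln(4n(n+1)/\eta)}{2n}}$$

of the empirical one. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], the true $p$ lies in every $C_n$ with probability at least $1-\eta/2$. Almost surely, $C_n$ is eventually inside any given $\ell_1$ neighborhood of $p$, by the Glivenko–Cantelli theorem and Scheffé's lemma.

Run the entropy estimator with accuracy $\epsilon/3$ and confidence $1-\eta/2$. Stop at the first $n$ at which it has produced an estimate $\hat H$ and $N(p')\le n$ for all $p'\in C_n$. This time is almost surely finite. Announcing $R=\hat H+c+2\epsilon/3$ and $A_n=\{L_n'\le nR\}$ gives (7) with probability at least $1-\eta$.

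For the last claim, suppose an overhead $c<\kappa(G)$ is possible, and fix $\epsilon$ with $c+2\epsilon<\kappa(G)$. For each $\eta$, the scheme can announce only countably many codes. List those of rate at most $h+c+\epsilon$, and at block length $n$ take the union of the first $n$ of them.

After emptying finitely many of these unions, we have a code of rate $h+c+2\epsilon$ whose error is eventually at most $\eta$ for each $p$. Since $\eta$ is arbitrary, $e(\mathcal P(G,h),h+c+2\epsilon)=0$, contradicting Theorem 8. □

### C. Block Compressible but not Weakly Compressible

**Theorem 13.** If $\int G=\infty$ and $h>0$, then $\mathcal P(G,h)$ is not weakly compressible.

**Proof** Let $q$ be any distribution over $\mathbb N$. As in [1], pick $x_j\in T_{2^j}$ with $\log(1/q(x_j))\ge2^j$. Put

$$w_j=\min\bigl\{2^{-j},\ \mathbb P(2^j\le Z<2^{j+1})\bigr\}.$$

Since $\mathbb EZ=\infty$, we have $\sum_j2^jw_j=\infty$.

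Let $W$ be *i.i.d.*, equal to $x_j$ with probability $w_j$ for $j\ge j_0$, and to 1 otherwise. It obeys $G$, and by (5) it satisfies (4) for large $j_0$. Lemma 6 gives $p\in\mathcal P(G,h)$ with

$$\mathbb E_p\log\frac1{q(X_1)}\ge g\sum_{j\ge j_0}2^jw_j=\infty.$$

So (1) fails. □

By Example 1 and Theorems 8 and 13, for every $c\in[0,\infty]$ there is a class that is insurable, has known entropy $h$, is not weakly compressible, and needs exactly $h+c$ bits per symbol.

## References

[1] N. Santhanam and V. Anantharam. Universal algorithms: building a case for pointwise convergence. In *Annual Allerton Conference on Communication, Control, and Computing*, 2012.

[2] J.C. Kieffer. A unified approach to weak universal source coding. *IEEE Transactions on Information Theory*, 24(6):674–682, 1978.

[3] N. Santhanam and V. Anantharam. Agnostic insurability of model classes. *Journal of Machine Learning Research*, 16, 2015.

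[4] J. Rissanen. A universal prior for integers and estimation by minimum description length. *Annals of Statistics*, 11(2):416–431, 1983.

[5] J. Ziv. Coding of sources with unknown statistics, Part I: Probability of encoding error. *IEEE Transactions on Information Theory*, 18(3), 1972.

[6] L. Györfi, I. Páli, and E.C. van der Meulen. There is no universal source code for an infinite source alphabet. *IEEE Transactions on Information Theory*, 40(1):267–271, 1994.

[7] N. Santhanam, V. Anantharam, and W. Szpankowski. Data-derived weak universal consistency. *Journal of Machine Learning Research*, 23:1–55, 2022.

[8] M. Hosseini and N. Santhanam. Tail redundancy and its characterization of compression of memoryless sources. arXiv:1809.07005.

[9] J.F. Silva and P. Piantanida. Universal weak variable-length source coding on countable infinite alphabets. arXiv:1708.08103.

[10] A. Orlitsky, N.P. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50(7):1469–1481, 2004.

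[11] A. Orlitsky, N.P. Santhanam, K. Viswanathan, and J. Zhang. Limit results on pattern entropy. *IEEE Transactions on Information Theory*, 52(7), 2006.

[12] G.M. Gemelos and T. Weissman. On the entropy rate of pattern processes. *IEEE Transactions on Information Theory*, 52(9), 2006.

[13] S. Boucheron, A. Garivier, and E. Gassiat. Coding on countably infinite alphabets. *IEEE Transactions on Information Theory*, 55(1):358–373, 2009.

[14] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, Section VII.7. Wiley, 2nd edition, 1971.

[15] T.M. Cover and J.A. Thomas. *Elements of Information Theory*, Sections 13.5 and 16.8. Wiley, 2nd edition, 2006.

[16] P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 21(2):194–203, 1975.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.
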